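\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oh}{\overline{h}}
\newcommand{\og}{\overline{g}}
\newcommand{\of}{\overline{f}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tor}{\mathcal{T}}
\newcommand{\ep}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{Functional Central Limit Theorems for Two Timescale Stochastic Approximation Away from Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the fluctuations of two timescale stochastic approximation with controlled Markov noise, without assuming that the iterates converge. Let $a(n)$ and $b(n)=o(a(n))$ be the step sizes. The slow iterates deviate from their limiting differential equation on the scale $a(n)+b(n)/a(n)$, and one linear equation describes the limit at every separation of the timescales. For square summable step sizes this limit carries no noise, but a diffusion appears on the scale $\sqrt{b(n)}$ when the iterates are centered at the noiseless recursion. Near a stable limit cycle or Diophantine torus, we prove a functional central limit theorem that is uniform over the entire future. There, under a nondegeneracy condition, the iterates track a single solution of the limiting equation if and only if $\sum_n b(n)^2/a(n)<\infty$.
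\end{abstract}

\section{Introduction}
The root finding scheme of \cite{RM} and its descendants are commonly studied through the ordinary differential equation (o.d.e.) that they discretize. A functional central limit theorem (FCLT) describes the error of this approximation. With one timescale, the iterates are compared with the solution of the o.d.e.\ started from the $n$th iterate. Their difference, divided by the square root of the step size, is asymptotically a linear diffusion \citep[Chapter 7]{Borkar22}. This holds whether the o.d.e.\ comes to rest, cycles, or is chaotic.

We ask for a theorem of the same generality with a fast step size $a(n)$ and a slow step size $b(n)$. The question was raised by \cite{FB}, who scaled both fluctuations by $\sqrt{a(n)}$ and required $b(n)=o(a(n)^{3/2})$. Results for convergent iterates suggest that the slow scale should instead be $\sqrt{b(n)}$.

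In general neither scale is the right one. The slow iterates have three sources of error:
\begin{itemize}
\item noise, of size $\sqrt b$;
\item a bias of size $a$, created by the fluctuations of the fast iterates;
\item a lag of size $b/a$, because the fast iterates trail a moving target.
\end{itemize}
The lag vanishes at an equilibrium. Elsewhere all three are present, and since $a+b/a\ge2\sqrt b$, no choice of step sizes lets the noise dominate the other two.

Theorem \ref{thm:ode} gives the resulting limit at every separation of the timescales, jointly with the limit of the fast fluctuations. Theorem \ref{thm:diff} recovers the diffusion underneath the lag, in a range that includes all the square summable step sizes we consider. Theorem \ref{thm:inf} replaces the finite time window by the whole future when the slow motion is periodic or quasiperiodic. The scale then changes to $(\sum_{k\ge n}b(k)^2)^{1/2}$, and the limit is a Brownian motion along the attractor.

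\subsection{Prior work}
Almost sure convergence with two timescales goes back to \cite{Borkar97}. Central limit theorems at an equilibrium are due to \cite{KT} for linear iterations, \cite{MP} for nonlinear ones, and \cite{HDE} for Markov noise.

Apart from \cite{FB}, the closest result is that of \cite{HLLZ}. They prove an FCLT for each timescale, on the scales $\sqrt{a(n)}$ and $\sqrt{b(n)}$. They assume martingale noise, convergence to a stable equilibrium, and step size conditions that imply $a(n)^2=o(b(n))$. The bias near an equilibrium is studied by \cite{AG} for one timescale, and by \cite{SA}, \cite{LBG} and \cite{MS} for two. The mean square bounds of \cite{LBG} contain a tracking term $(b/a)^2$.

For multiscale diffusions, \cite{Spil} obtains fluctuation limits with an extra drift that depends on the ratio of two small parameters; see also \cite{HL}. Phase diffusion along a limit cycle under small noise is analyzed by \cite{GPS}. For single timescale algorithms, \cite{BH} prove convergence to periodic orbits, and \cite{Benaim} gives conditions for tracking one solution of the o.d.e.

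Several of our tools are borrowed. We treat Markov noise by the Poisson equation, as in \cite{BMP}. Eliminating the fast error by a linear combination of the two recursions is an idea of \cite{KT}, also used by \cite{HLLZ}. Our Lyapunov function is the usual converse construction \citep{Khalil}. The lag is the classical first correction to the flow on a slow manifold \citep{Fenichel}, and Appendix \ref{app:phase} adapts classical higher order averaging to decreasing step sizes.

\subsection{Problem description}
The iterates $x_k\in\R^{d_1}$ and $y_k\in\R^{d_2}$ satisfy
\begin{align*}
x_{k+1}&=x_k+a(k)\big(h(x_k,y_k,Y_k)+M^f_{k+1}\big),\\
y_{k+1}&=y_k+b(k)\big(g(x_k,y_k,Y_k)+M^s_{k+1}\big).
\end{align*}
Write $z=(x,y)$, $F=(h,g)$, $M=(M^f,M^s)$, $D_k=\operatorname{diag}(a(k)I,b(k)I)$ and $\ep_k=b(k)/a(k)$. The Markov noise $Y_k$ takes values in a finite set $S$ and moves according to an irreducible kernel $p_z(j|i)$ with stationary law $\pi_z$. Put $\oF(z)=(\oh(z),\og(z))=\sum_i\pi_z(i)F(z,i)$. The fast o.d.e.\ $\dot x=\oh(x,y)$, with $y$ frozen, has an equilibrium $\lambda(y)$. The slow o.d.e.\ is
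\begin{equation}\label{eq:ode}
\dot y=\of(y):=\og(\lambda(y),y),
\end{equation}
and $\Phi_t$ denotes its flow.

\subsection{Technical assumptions}
The first five assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A:step} $a(n),b(n)\in(0,1)$, $a(n)\to0$, $\ep_n\to0$ and $\sum_nb(n)=\infty$. For some constants $\vartheta_a,\vartheta_b$,
\[
\frac{a(n)}{a(n+1)}=1+\vartheta_ab(n)+o(b(n)),\qquad \frac{b(n)}{b(n+1)}=1+\vartheta_bb(n)+o(b(n)).
\]
\item $F(z,i)$ and $p_z(j|i)$ are locally Lipschitz in $z$, and $\oF$ has a locally Lipschitz Jacobian.
\item\label{A:fast} $\lambda$ is continuous. For $(x(0),y)$ in any compact set, the fast o.d.e.\ satisfies
\[
\|x(t)-\lambda(y)\|\le Ce^{-ct}\|x(0)-\lambda(y)\|,
\]
with $C,c>0$ depending on that set. Solutions of \eqref{eq:ode} exist for all $t\ge0$.
\item All processes are adapted to a filtration $\{\F_n\}$. Given $\F_n$, the variables $Y_{n+1}$ and $M_{n+1}$ are independent, $Y_{n+1}$ has law $p_{z_n}(\cdot|Y_n)$, and $M_{n+1}$ has mean zero and covariance $Q_M(z_n,Y_n)$ for a continuous $Q_M$. Also, $E[\|M_{n+1}\|^4|\F_n]\le C(1+\|z_n\|^4)$.
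\item\label{A:bdd} $\sup_n\|z_n\|<\infty$ a.s.
\item\label{A:smooth} (Used only where stated.) $F(z,i)$ and $p_z(j|i)$ are $C^1$ in $z$, and $\oF$ is $C^2$.
\end{enumerate}

\begin{remark}
Assumptions \ref{A:step}--\ref{A:bdd} follow from those of \cite{FB}. The step sizes $a(n)\propto(n+1)^{-\rho_a}$, $b(n)\propto(n+1)^{-\rho_b}$ satisfy \ref{A:step} for all $0<\rho_a<\rho_b\le1$.
\end{remark}

\subsection{Notation}
Let $t^f(n)=\sum_{k<n}a(k)$ and $t^s(n)=\sum_{k<n}b(k)$. Fix $T>0$, and for $i\in\{f,s\}$ let $m^i(n)$ be the first $m$ with $t^i(m)\ge t^i(n)+T$. We call $n\le j\le m^s(n)$ the slow window and write $t_j=t^s(j)-t^s(n)$. By \ref{A:step}, uniformly on this window,
\begin{equation}\label{eq:ratio}
a(j)/a(n)=e^{-\vartheta_at_j}+o(1),\qquad b(j)/b(n)=e^{-\vartheta_bt_j}+o(1).
\end{equation}
The sum of $a(j)^2$ over the window is therefore comparable to $a(n)^2/b(n)$. In particular, $\sum_na(n)^2<\infty$ implies $a(n)^2=o(b(n))$.

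We use two centerings. One is the o.d.e.\ solution $y^n(t)=\Phi_t(y_n)$. The other is the \emph{noiseless recursion}
\[
\hat z^n_{j+1}=\hat z^n_j+D_j\oF(\hat z^n_j),\qquad \hat z^n_n=z_n,\qquad \hat z^n_j=(\hat x^n_j,\hat y^n_j).
\]
We often omit its superscript. With $s_f(j)=\sqrt{a(j)}+\ep_j$ and $s_s(j)=a(j)+\ep_j$, the scaled fluctuations are
\[
u_j=\frac{x_j-\lambda(y_j)}{s_f(j)},\qquad w^n_j=\frac{y_j-y^n(t_j)}{s_s(j)},\qquad v^n_j=\frac{y_j-\hat y^n_j}{\sqrt{b(j)}}.
\]
Let $u^n(\cdot),w^n(\cdot),v^n(\cdot)$ be their linear interpolations on $[0,T]$. Here $u_j$ is placed at time $t^f(j)-t^f(n)$, and $w_j^n,v_j^n$ at time $t_j$.

Let $V(z,\cdot)$ solve the Poisson equation $V-p_zV=F-\oF$ with $\pi_zV=0$. Since $V=(I-p_z+\mathbf 1\pi_z)^{-1}(F-\oF)$, it is locally Lipschitz in $z$, and $C^1$ under \ref{A:smooth}. Let $Q(z,i)$ be $Q_M(z,i)$ plus the covariance of $V(z,j)$ when $j$ has law $p_z(\cdot|i)$. The following are functions of $y$, with the right sides evaluated at $z=(\lambda(y),y)$:
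\[
A=\nabla_x\oh,\qquad J=\nabla_x\og\,A^{-1},\qquad \Pi=[\,-J,\ I\,],\qquad \oQ=\sum_i\pi_z(i)Q(z,i).
\]
By \ref{A:fast}, $A$ is Hurwitz. The implicit function theorem then shows that $\lambda$ has a locally Lipschitz Jacobian and that $\nabla\of=\Pi\nabla_y\oF$.

Let $\oQ_f$ be the fast diagonal block of $\oQ$, and let $\Gamma$ solve $A\Gamma+\Gamma A^\intercal+\oQ_f=0$. The noise, lag and bias coefficients are
\begin{gather*}
\Sigma=\Pi\oQ\Pi^\intercal,\qquad L=J\,\nabla\lambda\,\of,\qquad B=\Pi\big(\tfrac12\nabla_x^2\oF[\Gamma]+B_0\big),\\
\text{where}\quad B_0=\sum_{i,j}\pi_z(i)p_z(j|i)\nabla_xV(z,j)h(z,i),\qquad \nabla_x^2\oF[\Gamma]=\sum_{k,l}\Gamma_{kl}\,\partial_{x_k}\partial_{x_l}\oF.
\end{gather*}
The coefficient $B$ is needed only under \ref{A:smooth}.

\subsection{Main results}
For comparison, we recall Theorem 3 of \cite{FB}. It assumes $\sum_na(n)^2<\infty$ and $b(n)=o(a(n)^{3/2})$, and divides both fluctuations by $\sqrt{a(n)}$. It asserts that the fast limit $u^*$ is a linear diffusion started at zero and that the slow limit solves $\dot w^*=\nabla\of\,w^*+\nabla_x\og\,u^*$. The following theorem corrects and extends that statement.

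\begin{theorem}\label{thm:ode}
Suppose that $\theta_f=\lim\sqrt{a(n)}/s_f(n)$ and $\theta=\lim a(n)/s_s(n)$ exist. If $\theta>0$, assume \ref{A:smooth}. Then the laws of $(u^n(\cdot),w^n(\cdot),y^n(\cdot))$ on $C([0,T];\R^{d_1+2d_2})$ are tight, and they converge along every subsequence on which $y_n$ converges in law.

In the limit $(u^*,w^*,y^*)$, the path $y^*$ solves \eqref{eq:ode}. Given $y^*(0)=y$, the processes $u^*$ and $w^*$ are independent. The first is the stationary solution of
\begin{equation}\label{eq:ulim}
du^*=\big(A(y)u^*-(1-\theta_f)\nabla\lambda(y)\of(y)\big)dt+\theta_f\,\oQ_f(y)^{1/2}dW^f.
\end{equation}
The second starts at zero and solves
\begin{equation}\label{eq:wlim}
dw^*=\big((\nabla\of(y^*)+\kappa I)w^*+\theta B(y^*)+(1-\theta)L(y^*)\big)dt+\sqrt{\theta(1-\theta)}\,\Sigma(y^*)^{1/2}dW^s.
\end{equation}
Here $W^f,W^s$ are standard Brownian motions and $\kappa=\theta\vartheta_a+(1-\theta)(\vartheta_b-\vartheta_a)$.
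\end{theorem}

Noise survives in \eqref{eq:wlim} only when $b(n)\asymp a(n)^2$. Even then the conditional mean of $w^*$ is in general nonzero; see Section \ref{sec:example}.

The step sizes of \cite{FB} have $\theta_f=1$, $\theta=0$ and $s_s(n)=o(\sqrt{a(n)})$. Thus their slow fluctuation tends to zero, and their fast limit is stationary with frozen coefficients. An error in their derivation was already recorded by \citet[footnote 1]{HLLZ}. We use none of their results.

\begin{theorem}\label{thm:diff}
Suppose that $a(n)^2=o(b(n))$. Along every subsequence on which $y_n$ converges in law, $(v^n(\cdot),y^n(\cdot))$ converges in law to $(v^*,y^*)$, where
\begin{equation}\label{eq:vlim}
dv^*=\big(\nabla\of(y^*)+\tfrac12\vartheta_bI\big)v^*dt+\Sigma(y^*)^{1/2}dW^s,\qquad v^*(0)=0,
\end{equation}
and $W^s$ is independent of $y^*$. If $\theta_f$ exists, the convergence is joint with that of $u^n$, and $u^*,v^*$ are independent given $y^*(0)$.

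If also $b(n)=o(a(n)^{4/3})$, then $\hat y^n_j$ may be replaced by the solution of $\check y_{j+1}=\check y_j+b(j)(\of+\ep_jL)(\check y_j)$ with $\check y_n=y_n$.
\end{theorem}

When $y^*$ is constant and there is no Markov noise, \eqref{eq:vlim} is the equation found by \cite{HLLZ}, here started at zero.

For the infinite horizon we make two further assumptions. Let $\mathbb T^r=\R^r/2\pi\mathbb Z^r$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B:step} $a(n)=a_0(n+1)^{-\rho_a}$ and $b(n)=b_0(n+1)^{-\rho_b}$, with $\frac12<\rho_a<\rho_b<1$.
\item\label{B:torus} $\oF$ is $C^\infty$. There is a smooth embedding $\Upsilon:\mathbb T^r\to\R^{d_2}$, with image $\Tor$, such that $\Phi_t(\Upsilon(\phi))=\Upsilon(\phi+\omega_0t)$. The frequency satisfies $|k\cdot\omega_0|\ge c\|k\|^{-C}$ for $0\neq k\in\mathbb Z^r$. For $y$ near $\Tor$, $\dist(\Phi_t(y),\Tor)\le Ce^{-ct}\dist(y,\Tor)$.
\end{enumerate}
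Any hyperbolic stable limit cycle of a smooth system qualifies, with $r=1$.

On an open, forward invariant neighborhood $\mathcal O$ of $\Tor$ there is a smooth \emph{asymptotic phase} $\Theta:\mathcal O\to\mathbb T^r$, with $\Theta\circ\Upsilon=\mathrm{id}$ and $\nabla\Theta\,\of=\omega_0$ (Appendix \ref{app:phase}). Write $\langle\chi\rangle$ for the mean of $\chi\circ\Upsilon$ over $\mathbb T^r$, and put
\[
\sigma_n^2=\sum_{k\ge n}b(k)^2,\qquad \Omega_\Tor=\{\dist(y_n,\Tor)\to0\}.
\]

\begin{theorem}\label{thm:inf}
Assume \ref{B:step}, \ref{B:torus} and $P(\Omega_\Tor)>0$. There are processes $\Xi^n$ in $C([0,1];\R^r)$ for which the following holds under $P(\cdot\,|\,\Omega_\Tor)$. They converge in law to a Brownian motion with covariance $\langle\nabla\Theta\,\Sigma\,\nabla\Theta^\intercal\rangle$ per unit time, and
\[
\sup_{j\ge n}\left\|\frac{y_j-\hat y^n_j}{\sigma_n}-\nabla\Upsilon\big(\Theta(\hat y_j^n)\big)\,\Xi^n\Big(1-\frac{\sigma_j^2}{\sigma_n^2}\Big)\right\|\longrightarrow0\quad\text{in probability}.
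\]
This includes the assertion that $\hat y^n_j\in\mathcal O$ for all $j\ge n$ with probability tending to one.
\end{theorem}

The noiseless recursion thus predicts the whole future to within $O_P(\sigma_n)$. The limiting o.d.e.\ can fail to do so, whichever of its solutions is used.

\begin{corollary}\label{cor:track}
Assume \ref{B:step} and \ref{B:torus}, and let $\omega_1=\langle\nabla\Theta\,L\rangle$. The following holds a.s.\ on $\Omega_\Tor$. If $\sum_nb(n)^2/a(n)<\infty$, there is a solution $y(\cdot)$ of \eqref{eq:ode} with $y_n-y(t^s(n))\to0$. If the sum diverges and $\omega_1\ne0$, there is no such solution.
\end{corollary}

\section{Proofs}
This section proves Theorems \ref{thm:ode} and \ref{thm:diff}.

\subsection{Preliminaries}
Fix $R$ and let $\tau=\inf\{k:\|z_k\|>R\}$. By \ref{A:bdd}, $P(\tau=\infty)\to1$ as $R\to\infty$. It therefore suffices to prove estimates in probability on $\{\tau=\infty\}$. Constants $C,c>0$ may depend on $R$ and $T$ and may change from line to line, and $n$ is always large. We write $X_{k+1}$ for $C(1+\|M_{k+1}\|)$ with $C\ge1$, so that $E[X_{k+1}^4|\F_k]\le C$ on $\{\tau>k\}$.

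We often use Lenglart's inequality in the following form: a martingale with predictable quadratic variation $O_P(c_n^2)$ has maximum $O_P(c_n)$, and likewise with $o_P$. We also use that, by \ref{A:step}, the total variation of $a(k)^pb(k)^q$ over the slow window is $O(a(n)^pb(n)^q)$ for fixed real $p,q$.

\subsubsection{Decomposition}
Define
\[
\tilde z_k=z_k+D_kV(z_k,Y_k),\qquad \xi_{k+1}=M_{k+1}+V(z_k,Y_{k+1})-\sum_jp_{z_k}(j|Y_k)V(z_k,j).
\]
Then $\xi_{k+1}$ is a martingale difference with conditional covariance $Q(z_k,Y_k)$. The Poisson equation gives
\begin{equation}\label{eq:dec}
\tilde z_{k+1}=\tilde z_k+D_k\big(\oF(\tilde z_k)+\xi_{k+1}+a(k)r_{k+1}\big),
\end{equation}
where
\begin{equation}\label{eq:r}
a(k)r_{k+1}=\oF(z_k)-\oF(\tilde z_k)+D_k^{-1}D_{k+1}V(z_{k+1},Y_{k+1})-V(z_k,Y_{k+1}).
\end{equation}
On $\{\tau>k\}$ we have $\tilde x_k-x_k=O(a(k))$, $\tilde y_k-y_k=O(b(k))$ and $\|\xi_{k+1}\|\le X_{k+1}$. On $\{\tau>k+1\}$ we also have $\|r_{k+1}\|\le X_{k+1}$. Superscripts $f,s$ denote the fast and slow components of these vectors.

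\subsubsection{Two stability estimates}
Let $H(\beta,y)=\oh(\lambda(y)+\beta,y)$. The next lemma, proved in Appendix \ref{app:lyap}, supplies all our moment bounds.

\begin{lemma}\label{lem:lyap}
For every compact $\mathcal C\subset\R^{d_1+d_2}$ there is $\delta>0$ with the following property. Let $\gamma_k$ be one of the sequences $\sqrt{a(k)}$, $\ep_k$, $s_f(k)$. Let $\eta\in[0,1]$, let $\nu$ be a stopping time, and let $(\beta_k,\upsilon_k)$ be adapted and lie in $\mathcal C$ for $n\le k<\nu$. Suppose that on $\{\nu>k+1\}$,
\begin{gather*}
\beta_{k+1}=\beta_k+a(k)\big(H(\beta_k,\upsilon_k)+\zeta_{k+1}+e_{k+1}\big),\\
\|e_{k+1}\|\le\delta\|\beta_k\|+C\eta+\gamma_kX_{k+1},\qquad \|\upsilon_{k+1}-\upsilon_k\|\le a(k)(\delta+\gamma_kX_{k+1}).
\end{gather*}
Suppose that on $\{\nu>k\}$ we have $E[\zeta_{k+1}|\F_k]=0$, $\sqrt{a(k)}\|\zeta_{k+1}\|\le\gamma_kX_{k+1}$ and $E[X_{k+1}^4|\F_k]\le C$.

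Put $I_n=E[\|\beta_n\|^4;\nu>n]$. Then, for large $n$, there are $Z_k\ge0$ with $\|\beta_k\|^2\le C(\eta^2+Z_k)$ for $n\le k<\nu$, such that for $k\ge n$, $m\le\infty$ and $x>0$,
\begin{align*}
EZ_k^2&\le CI_ne^{-c(t^f(k)-t^f(n))}+C\gamma_k^2(\gamma_k^2+\eta^2),\\
P\Big(\sup_{n\le k\le m}Z_k^2>x\Big)&\le\frac Cx\Big(I_n+\sum_{n\le k<m}a(k)\gamma_k^2(\gamma_k^2+\eta^2)\Big).
\end{align*}
The constants do not depend on $n$ or $\eta$.
\end{lemma}

The second lemma is deterministic and is proved in Appendix \ref{app:det}. Put $d_j=\hat x_j-\lambda(\hat y_j)$ for $j\ge n$.

\begin{lemma}\label{lem:det}
There is $\delta_1>0$ such that the following holds on the slow window, for large $n$, whenever the noiseless recursion starts with $\|\hat z_n\|\le R$ and $\|d_n\|\le\delta_1$:
\begin{gather}
\|d_j\|\le C\ep_n+C\|d_n\|e^{-c(t^f(j)-t^f(n))},\quad \|\hat y_j-\Phi_{t_j}(\hat y_n)\|\le C\ep_n,\quad \sum_j\|\hat z_{j+1}-\hat z_j\|\le C,\label{eq:det1}\\
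\hat y_j=\hat y_n+\sum_{k=n}^{j-1}b(k)(\of+\ep_kL)(\hat y_k)+O\big(\ep_n(\ep_n+\|d_n\|)\big).\label{eq:det2}
\end{gather}
\end{lemma}

\subsubsection{Iterative equations for fluctuations}\label{sec:fluct}
Let $\mathcal E_n=\{\|z_n\|\le R,\ \|d_n\|\le\delta_1\}\in\F_n$, and put
\[
\beta_k=\tilde x_k-\hat x_k,\qquad \alpha_k=\tilde y_k-\hat y_k.
\]
On $\mathcal E_n\cap\{\tau>k+1\}$, linearizing \eqref{eq:dec} at $\hat z_k$ gives
\begin{equation}\label{eq:lin}
\binom{\beta_{k+1}-\beta_k}{\alpha_{k+1}-\alpha_k}=D_k\big(\nabla_x\oF(\hat z_k)\beta_k+\nabla_y\oF(\hat z_k)\alpha_k+\xi_{k+1}+q_{k+1}\big).
\end{equation}
Here $q_{k+1}$ is the Taylor remainder plus $a(k)r_{k+1}$, so
\begin{equation}\label{eq:q}
\|q_{k+1}\|\le C(\|\alpha_k\|^2+\|\beta_k\|^2)+a(k)X_{k+1}.
\end{equation}
For small $\delta_1$, \eqref{eq:det1} shows that $\nabla_x\oh(\hat z_k)$ has a bounded inverse. Define the $\F_n$-measurable matrices $J_k=\nabla_x\og(\hat z_k)\nabla_x\oh(\hat z_k)^{-1}$ and $\Pi_k=[-J_k,I]$.

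Multiply \eqref{eq:lin} by $[-\ep_kJ_k,I]=b(k)\Pi_kD_k^{-1}$. The linear term in $\beta_k$ disappears, since $\Pi_k\nabla_x\oF(\hat z_k)=0$. By \eqref{eq:det1}, $\ep_kJ_k$ has total variation $O(\ep_n)$ on the window. Summation by parts therefore yields
\begin{equation}\label{eq:key}
\alpha_j=\alpha_n+\sum_{k=n}^{j-1}b(k)\Pi_k\big(\nabla_y\oF(\hat z_k)\alpha_k+\xi_{k+1}+q_{k+1}\big)+O\Big(\ep_n\max_{n\le k\le j}\|\beta_k\|\Big).
\end{equation}

To bound $\beta_k$, take a threshold $\eta\le1$ and a horizon $m$, and set
\begin{equation}\label{eq:nu}
\nu=\tau\wedge(m+1)\wedge\big(1+\inf\{k\ge n:\|\alpha_k\|>\eta\}\big)\ \text{ on }\mathcal E_n,\qquad \nu=n\ \text{ off }\mathcal E_n.
\end{equation}
The added $1$ ensures that estimates for $k<\nu$ cover the first crossing of the threshold. The recursion for $\beta_k$ has the form required in Lemma \ref{lem:lyap}, with $\upsilon_k=\hat y_k$, $\zeta=\xi^f$ and
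\[
e_{k+1}=\oh(\hat x_k+\beta_k,\tilde y_k)-\oh(\hat x_k,\hat y_k)-H(\beta_k,\hat y_k)+a(k)r^f_{k+1}.
\]
Since $\nabla_x\oh$ is locally Lipschitz and $H(0,y)=0$, we have $\|e_{k+1}\|\le C\|d_k\|\|\beta_k\|+C\eta+a(k)X_{k+1}$ on $\{\nu>k+1\}$. After decreasing $\delta_1$, the lemma applies with $\gamma_k=\sqrt{a(k)}$ and $I_n\le Ca(n)^4$. It gives $\|\beta_k\|^2\le C(\eta^2+Z_k)$ for $k<\nu$, where
\begin{equation}\label{eq:Z}
EZ_k^2\le Ca(k)(a(k)+\eta^2),\qquad \sup_{n\le k\le m}Z_k^2=O_P\Big(\sum_{k=n}^ma(k)^2(a(k)+\eta^2)\Big).
\end{equation}

\subsection{Broad overview of the proofs}
We first bound the fast error in $L^4$ and show that the slow iterates stay within $O_P(\sqrt b+a)$ of the noiseless recursion. We then read off the lag from \eqref{eq:det2}, and the noise and the bias from \eqref{eq:key}. Up to a negligible error, each fluctuation becomes a continuous function of initial data and a martingale. Tightness in path space and convergence then follow from the martingale FCLT, in this form.

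\begin{lemma}\label{lem:mclt}
Let $N^n$ interpolate linearly, on a deterministic grid with mesh tending to zero, a locally square integrable martingale started from zero at a deterministic index $n'$. Suppose that the sum of the conditional fourth moments of its increments tends to zero in probability. Suppose also that its predictable quadratic variation at each $t\in[0,T]$ is $\mathsf C(P_n,t)+o_P(1)$. Here $P_n$ is $\F_{n'}$-measurable, $\sup_n\|P_n\|<\infty$ a.s., $\mathsf C$ is continuous, and $\mathsf C(p,\cdot)$ is the covariance of a continuous Gaussian martingale started at zero, with law $\mathcal G_p$.

Then the Prokhorov distance between $\mathcal G_{P_n}$ and the conditional law of $N^n$ given $\F_{n'}$ tends to zero in probability.
\end{lemma}

For deterministic $\mathsf C$ and unconditional laws this is Theorem VIII.3.33 of \cite{JS}. In general, pass to a subsequence on which the hypotheses hold a.s.\ under the conditional laws, for all rational $t$. Then apply that theorem along each further subsequence on which $P_n(\omega)$ converges.

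\subsection{Tightness for the fast timescale}
Let $\beta^\circ_k=\tilde x_k-\lambda(\tilde y_k)$. By \eqref{eq:dec}, it satisfies the recursion of Lemma \ref{lem:lyap} with $\upsilon_k=\tilde y_k$, $\zeta=\xi^f$, $\nu=\tau$ and $\|e_{k+1}\|\le(a(k)+\ep_k)X_{k+1}$. Apply the lemma from a fixed large index, with $\eta=0$ and $\gamma_k=s_f(k)$. The exponential term is negligible because $s_f(k+1)/s_f(k)=1+o(a(k))$. Hence
\begin{equation}\label{eq:fastmom}
E\big[\|\beta_k^\circ\|^4+\|x_k-\lambda(y_k)\|^4;\tau>k\big]\le Cs_f(k)^4.
\end{equation}
In particular $\{u_k\}$ is tight, and $P(\{\tau=\infty\}\setminus\mathcal E_n)\to0$. We also obtain an averaging principle.

\begin{lemma}\label{lem:avg}
Let $c_k=c^n_k\ge0$, $k\ge n$, be deterministic, with $\sum_kc_k\le C$ and $\sum_k|c_{k+1}-c_k|\to0$. For continuous $\varphi(z,i)$, let $\overline\varphi(y)=\sum_i\pi_z(i)\varphi(z,i)$ at $z=(\lambda(y),y)$. Then
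\[
\sup_{j\ge n}\Big\|\sum_{k=n}^jc_k\big(\varphi(z_k,Y_k)-\overline\varphi(y_k)\big)\Big\|=o_P(1).
\]
\end{lemma}
\begin{proof}
By uniform approximation on compact sets we may take $\varphi$ Lipschitz. Let $V_\varphi$ solve its Poisson equation. Then $\varphi(z_k,Y_k)-\overline\varphi(y_k)$ is the sum of a bounded martingale difference, the term $V_\varphi(z_k,Y_k)-V_\varphi(z_{k+1},Y_{k+1})$, and a term of size $O(a(k)X_{k+1}+\|x_k-\lambda(y_k)\|)$.

The hypotheses imply $\max_kc_k\to0$, so the weighted martingale is $o_P(1)$. The second contribution tends to zero by summation by parts, and the third by \eqref{eq:fastmom}.
\end{proof}

\subsection{Tightness for the slow timescale}
Take $m=m^s(n)$ and $\eta=\sqrt{a(n)}$ in \eqref{eq:nu}. Since $\sum_{k=n}^ma(k)\le C/\ep_n$, \eqref{eq:Z} gives
\begin{equation}\label{eq:beta}
E[\|\beta_k\|^4;\nu>k]\le Ca(n)^2,\qquad \max_{n\le k<\nu}\|\beta_k\|=O_P\big(\sqrt{a(n)}\,\ep_n^{-1/4}\big).
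\end{equation}
Consider \eqref{eq:key} for $j<\nu$. Its last term is $O_P(\sqrt{b(n)}\,\ep_n^{1/4})$, and its martingale is $O_P(\sqrt{b(n)})$. The terms $q_{k+1}$ contribute $O_P(a(n))$ by \eqref{eq:q}, and $\alpha_n=O(b(n))$. The discrete Gronwall inequality yields
\begin{equation}\label{eq:alpha}
\max_{n\le j<\nu}\|\alpha_j\|=O_P\big(\sqrt{b(n)}+a(n)\big)=o_P(\eta).
\end{equation}
So the threshold is crossed with probability tending to zero, and we may assume $\nu>m$ from now on. In particular $\max_j\|y_j-y^n(t_j)\|=o_P(1)$.

\subsection{Characterizing the limit for the slow timescale}\label{sec:slow}
For a bounded path $\psi$, let $\K_y[\psi]$ solve
\[
v(t)=\psi(t)+\int_0^t\nabla\of(\Phi_s(y))v(s)\,ds.
\]
It is linear in $\psi$ and jointly continuous in $(y,\psi)$ for the uniform norm. All estimates below are uniform on the slow window.

\medskip\noindent\textbf{The lag.}
Subtract $y^n(t_j)=y_n+\sum_{k=n}^{j-1}b(k)\of(y^n(t_k))+O(b(n))$ from \eqref{eq:det2}. By \eqref{eq:det1}, linearizing $\of$ costs $O(\ep_n^2)$. Since $b(n)=o(\ep_n)$ and $d_n=o_P(1)$, we obtain from \eqref{eq:ratio} that
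\begin{equation}\label{eq:lag}
\hat y_j-y^n(t_j)=\ep_n\K_{y_n}\Big[\int_0^\cdot e^{-(\vartheta_b-\vartheta_a)s}L(y^n(s))\,ds\Big](t_j)+o_P(\ep_n).
\end{equation}

\medskip\noindent\textbf{The noise.}
Define the interpolated processes
\[
N^n(t_j)=\frac1{\sqrt{b(n)}}\sum_{k=n}^{j-1}b(k)\Pi(y^n(t_k))\xi_{k+1},\qquad \mathcal B^n(t_j)=\frac1{a(n)}\sum_{k=n}^{j-1}b(k)\Pi(y^n(t_k))q_{k+1}.
\]
Both are $O_P(1)$. By \eqref{eq:det1}, $\Pi_k=\Pi(y^n(t_k))+o_P(1)$ and $\Pi_k\nabla_y\oF(\hat z_k)=\nabla\of(y^n(t_k))+o_P(1)$. Hence \eqref{eq:key}, \eqref{eq:beta} and \eqref{eq:alpha} give
\begin{equation}\label{eq:noise}
y_j-\hat y_j=\K_{y_n}\big[\sqrt{b(n)}\,N^n+a(n)\mathcal B^n\big](t_j)+o_P\big(\sqrt{b(n)}+a(n)\big).
\end{equation}
Apply Lemma \ref{lem:avg} to $\Pi(y)Q(z,i)\Pi(y)^\intercal$, with weights $b(k)^2/b(n)$ on the window. As $y_k-y^n(t_k)=o_P(1)$, the predictable quadratic variation of $N^n$ is
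\begin{equation}\label{eq:qv}
\int_0^te^{-\vartheta_bs}\Sigma(\Phi_s(y_n))\,ds+o_P(1).
\end{equation}
The conditional fourth moments of its increments sum to $O_P(b(n))$. Thus Lemma \ref{lem:mclt} applies to $N^n$.

\medskip\noindent\textbf{The bias.}
We claim that under \ref{A:smooth},
\begin{equation}\label{eq:bias}
\mathcal B^n(t)=\int_0^te^{-\vartheta_as}B(y^n(s))\,ds+o_P(1).
\end{equation}
First consider the part $a(k)r_{k+1}$ of $q_{k+1}$. By \eqref{eq:r},
\[
r_{k+1}=-\nabla_x\oF(z_k)V^f(z_k,Y_k)+\nabla_xV(z_k,Y_{k+1})\big(h(z_k,Y_k)+M^f_{k+1}\big)+r'_{k+1}.
\]
On $\{\tau>k+1\}$ we have $\|r'_{k+1}\|\le X_{k+1}(\ep_k+\mathfrak m(a(k)X_{k+1}))$, where $\mathfrak m$ denotes a bounded modulus of continuity. So $E[\|r'_{k+1}\|;\tau>k+1]\to0$.

The other two terms may be replaced by their conditional mean, at the cost of a martingale of size $O_P(\sqrt{b(n)})$. We then apply Lemma \ref{lem:avg}. The first term averages to zero because $\pi_zV=0$. The second averages to $B_0$, by the conditional independence of $Y_{k+1}$ and $M_{k+1}$. This gives the part $\Pi B_0$ of \eqref{eq:bias}.

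The Taylor remainder in $q_{k+1}$ equals $\frac12\nabla_x^2\oF[\beta_k\beta_k^\intercal]$, with the Hessian evaluated at $(\lambda(y^n(t_k)),y^n(t_k))$, up to an error at most
\[
\|\beta_k\|^2\,\mathfrak m(\|\beta_k\|+o_P(1))+C\|\alpha_k\|(\|\alpha_k\|+\|\beta_k\|).
\]
By \eqref{eq:beta}, \eqref{eq:alpha} and the Cauchy--Schwarz inequality, this error contributes $o_P(1)$ to $\mathcal B^n$.

It remains to average $\beta_k\beta_k^\intercal/a(k)$. Put $A_k=A(y^n(t_k))$ and $\mathcal L_kU=A_kU+UA_k^\intercal$. By \eqref{eq:lin},
\[
\beta_{k+1}=\beta_k+a(k)(A_k\beta_k+\xi^f_{k+1}+e'_{k+1}),\qquad \|e'_{k+1}\|\le o_P(1)\|\beta_k\|+C(\|\alpha_k\|+\|\beta_k\|^2)+a(k)X_{k+1}.
\]
Expand $\beta_{k+1}\beta_{k+1}^\intercal$ and use \eqref{eq:beta} and \eqref{eq:alpha} to discard the small terms. This gives
\begin{multline*}
\sum_{k=n}^{j-1}\frac{b(k)}{a(k)^2}\big(\beta_{k+1}\beta_{k+1}^\intercal-\beta_k\beta_k^\intercal\big)
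=\sum_{k=n}^{j-1}b(k)\Big(\mathcal L_k\frac{\beta_k\beta_k^\intercal}{a(k)}+\xi^f_{k+1}\xi^{f\intercal}_{k+1}\Big)\\
+\sum_{k=n}^{j-1}\ep_k\big(\beta_k\xi^{f\intercal}_{k+1}+\xi^f_{k+1}\beta_k^\intercal\big)+o_P(1).
\end{multline*}
By summation by parts and \eqref{eq:beta}, the left side is $O_P(\sqrt{\ep_n})$. The last sum is a martingale with predictable quadratic variation $O_P(\ep_n)$. We may replace $\xi^f_{k+1}\xi^{f\intercal}_{k+1}$ by its conditional mean and then, by Lemma \ref{lem:avg}, by $\oQ_f(y^n(t_k))=-\mathcal L_k\Gamma(y^n(t_k))$. Therefore
\[
\max_j\Big\|\sum_{k=n}^{j-1}b(k)\mathcal L_k\Big(\frac{\beta_k\beta_k^\intercal}{a(k)}-\Gamma(y^n(t_k))\Big)\Big\|=o_P(1).
\]
The norms of these summands add up to $O_P(1)$. So the estimate persists when they are multiplied by any uniformly bounded, equicontinuous family of linear maps indexed by $t_k$, as one sees by approximating the family by step functions. Take the maps $\frac12e^{-\vartheta_at_k}\Pi\,\nabla_x^2\oF[\mathcal L_k^{-1}\,\cdot\,]$, evaluated along $y^n$. This gives the remaining part of \eqref{eq:bias}.

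\medskip\noindent\textbf{Combining the terms.}
If $0<\theta<1$, then $a(n)/\ep_n$ has a positive finite limit, and \eqref{eq:ratio} forces $\vartheta_a=\vartheta_b-\vartheta_a=\kappa$. If $\theta=1$ then $\kappa=\vartheta_a$, and if $\theta=0$ then $\kappa=\vartheta_b-\vartheta_a$. In all cases $s_s(n)/s_s(j)=e^{\kappa t_j}+o(1)$ and $\sqrt{b(n)}/s_s(n)\to\sqrt{\theta(1-\theta)}$. From \eqref{eq:lag}, \eqref{eq:noise} and \eqref{eq:bias},
\[
w^n(t)=e^{\kappa t}\K_{y_n}\Big[\int_0^\cdot e^{-\kappa s}\big(\theta B+(1-\theta)L\big)(y^n(s))\,ds+\sqrt{\theta(1-\theta)}\,N^n\Big](t)+o_P(1).
\]
For $\theta=0$ this uses only $\mathcal B^n=O_P(1)$, so \ref{A:smooth} is not needed. Lemma \ref{lem:mclt} and \eqref{eq:qv} now give \eqref{eq:wlim}.

If $a(n)^2=o(b(n))$, then \eqref{eq:noise} reads $v^n(t)=e^{\vartheta_bt/2}\K_{y_n}[N^n](t)+o_P(1)$, which gives \eqref{eq:vlim}. Finally, \eqref{eq:det2}, \eqref{eq:fastmom} and the Gronwall inequality show that $\hat y_j-\check y_j=O_P(\ep_n^2+\ep_n\sqrt{a(n)})$. This is $o_P(\sqrt{b(n)})$ when $b(n)=o(a(n)^{4/3})$.

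\subsection{Characterizing the limit for the fast timescale}
Fix $T'>0$, and let $n'$ be the last index with $t^f(n')\le t^f(n)-T'$. The interval $n'\le k\le m^f(n)$ has slow length $o(1)$. On it, the step sizes are asymptotically constant and $\max_k\|y_k-y_{n'}\|=o_P(1)$. By \eqref{eq:dec},
\begin{align*}
\beta^\circ_{k+1}-\beta^\circ_k={}&a(k)A(\tilde y_k)\beta_k^\circ-b(k)\nabla\lambda(\tilde y_k)\of(\tilde y_k)+a(k)\xi^f_{k+1}\\
&-b(k)\nabla\lambda(\tilde y_k)\xi^s_{k+1}+O\big(a(k)\|\beta_k^\circ\|^2+b(k)\|\beta_k^\circ\|+a(k)^2X_{k+1}^2\big).
\end{align*}
The martingale in the second line is $O_P(\ep_n\sqrt{a(n)})$. By \eqref{eq:fastmom}, the rest of that line sums to $o_P(s_f(n))$, as does the error from replacing $\tilde y_k$ by $y_{n'}$ in the first line. Hence, uniformly in $j$,
\[
u_j=u_{n'}+\sum_{k=n'}^{j-1}a(k)\big(A(y_{n'})u_k-(1-\theta_f)\nabla\lambda(y_{n'})\of(y_{n'})\big)+\theta_f\sum_{k=n'}^{j-1}\frac{a(k)}{\sqrt{a(n)}}\xi^f_{k+1}+o_P(1).
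\]
By Lemmas \ref{lem:avg} and \ref{lem:mclt}, given $\F_{n'}$, the last sum is asymptotically a Brownian motion with covariance $\oQ_f(y_{n'})$. So $(u^n,y_n)$ is tight. Each limit point is the restriction to $[0,T]$ of a solution of \eqref{eq:ulim} on $[-T',T]$, driven by a Brownian motion independent of $y^*(0)$.

By \eqref{eq:fastmom}, the values $u^*(-T')$ are tight uniformly in $T'$. Compare $u^*$ with a stationary solution $u^{\rm st}$ that has the same driving noise. Their difference at time $t$ is
\[
e^{(t+T')A(y^*(0))}\big(u^*(-T')-u^{\rm st}(-T')\big),
\]
which tends to zero in probability, uniformly in $t\ge0$, as $T'\to\infty$. Thus $u^*$ has the stationary law given $y^*(0)$.

For the independence assertions, note that $(u^n,y_n)$ is $\F_{m^f(n)}$-measurable. The increments of $N^n$ before $m^f(n)$ contribute $o_P(1)$. Apply Lemma \ref{lem:mclt} to the remaining increments, with $P_n=y_n$. Their conditional law given $\F_{m^f(n)}$ depends asymptotically only on $y_n$. Theorems \ref{thm:ode} and \ref{thm:diff} follow. \qed

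\section{The case of an infinite horizon}
Assume \ref{B:step} and \ref{B:torus}, so that $\sigma_n^2\asymp nb(n)^2$. Errors tangent to $\Tor$ are not damped, and the estimates above cannot simply be added over infinitely many windows. We control the tangential direction by a modified phase that absorbs the lag to high order. It is constructed in Appendix \ref{app:phase}.

\begin{lemma}\label{lem:phase}
There are smooth maps $\Theta_k:\R^{d_1}\times\mathcal O\to\mathbb T^r$ and vectors $\omega(k)=\omega_0+\ep_k(\omega_1+o(1))$ with the following properties, uniformly on compact sets.
\begin{enumerate}[label=(\roman*)]
\item $\Theta_k(x,y)-\Theta(y)$ and its first two derivatives are $O(\ep_k)$.
\item $G_k:=[\ep_k^{-1}\nabla_x\Theta_k,\nabla_y\Theta_k]$ converges to a limit that equals $\nabla\Theta(y)\Pi(y)$ at $x=\lambda(y)$.
\item If $z'=z+D_k(\oF(z)+e)$ is sufficiently close to $z$, then
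\[
\Theta_{k+1}(z')-\Theta_k(z)=b(k)\big(\omega(k)+G_k(z)e\big)+O\big(a(k)b(k)(1+\|e\|^2)\big).
\]
\end{enumerate}
\end{lemma}

\subsection{The phase}
Extend $G_k$ to all $z$ by multiplying it by a continuous cutoff in $y$ that equals one near $\Tor$ and has compact support in $\mathcal O$. Define
\[
\Xi^n_j=\frac1{\sigma_n}\sum_{k=n}^{j-1}b(k)G_k(\tilde z_k)\xi_{k+1}.
\]
This martingale converges a.s.\ as $j\to\infty$. Let $\Xi^n(\cdot)$ interpolate it linearly, with $\Xi^n_j$ at time $1-\sigma_j^2/\sigma_n^2$ and its limit at time $1$.

Since $\sum_ka(k)^2X_{k+1}^2<\infty$ a.s., the increments of $\tilde z_k$ tend to zero. So on $\Omega_\Tor$, for large $n$ and all $j\ge n$, Lemma \ref{lem:phase} and \eqref{eq:dec} give
\begin{equation}\label{eq:phase}
\Theta_j(\tilde z_j)-\Theta_n(\tilde z_n)=\sum_{k=n}^{j-1}b(k)\omega(k)+\sigma_n\Xi^n_j+O\Big(\sum_{k\ge n}a(k)b(k)X_{k+1}^2\Big).
\end{equation}
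The error tends to zero a.s. It is also $o_P(\sigma_n)$, because $\sum_{k\ge n}a(k)b(k)\le\sigma_n(\sum_{k\ge n}a(k)^2)^{1/2}$. In particular,
\begin{equation}\label{eq:phaseconv}
\Theta(y_n)-\sum_{k<n}b(k)\omega(k)\quad\text{converges in $\mathbb T^r$, a.s.\ on }\Omega_\Tor.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:track}]
On $\Omega_\Tor$ we have $y_n-\Upsilon(\Theta(y_n))\to0$. Every solution of \eqref{eq:ode} that enters $\mathcal O$ has phase $\phi+\omega_0t$ thereafter. Hence a solution with $y_n-y(t^s(n))\to0$ exists if and only if $\Theta(y_n)-\omega_0t^s(n)$ converges in $\mathbb T^r$.

By \eqref{eq:phaseconv}, this means that $\sum_kb(k)(\omega(k)-\omega_0)$ converges modulo $2\pi\mathbb Z^r$. The terms tend to zero, so this is equivalent to convergence in $\R^r$. The terms equal $(\omega_1+o(1))b(k)^2/a(k)$, and both assertions follow.
\end{proof}

We next identify the limit of $\Xi^n$. Apply Lemma \ref{lem:avg} with $c_k=b(k)^2/\sigma_n^2$. On $\Omega_\Tor$, the predictable quadratic variation up to index $j$ is, uniformly in $j$,
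\[
\sum_{k=n}^{j-1}c_k\,(\nabla\Theta\,\Sigma\,\nabla\Theta^\intercal)(y_k)+o_P(1).
\]
Split the sum into slow windows of length $T'$. On each window the weights are asymptotically constant and have total mass $o(1)$. By \eqref{eq:phaseconv}, $y_k$ is within $o(1)$ of an orbit on $\Tor$, uniformly over the windows. The linear flow on $\Tor$ is uniquely ergodic. Letting $n\to\infty$ and then $T'\to\infty$, we find that the quadratic variation at time $t\in[0,1]$ tends to $t\langle\nabla\Theta\,\Sigma\,\nabla\Theta^\intercal\rangle$. The conditional fourth moments sum to $O_P(\sum_kc_k^2)=O_P(1/n)$.

Let $\Omega_n=\{P(\Omega_\Tor|\F_n)>1/2\}$. By L\'evy's zero--one law, $P(\cdot|\Omega_n)$ tends to $P(\cdot|\Omega_\Tor)$ in total variation. Conditioning on $\Omega_n$ preserves the martingale property after time $n$. Lemma \ref{lem:mclt} therefore gives the asserted convergence on $[0,1-\delta]$ for every $\delta>0$. Lenglart's inequality controls the remaining interval as $\delta\to0$.

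\subsection{Comparison with the noiseless recursion}
The matrix $\mathsf P(y)=\nabla\Upsilon(\Theta(y))\nabla\Theta(y)$ is, on $\Tor$, the projection onto the tangent space along $\ker\nabla\Theta$. For $p\in\Tor$ it satisfies $\mathsf P(\Phi_t(p))\nabla\Phi_t(p)=\nabla\Phi_t(p)\mathsf P(p)$. By \ref{B:torus}, $\nabla\Phi_t$ contracts the quotient by the tangent space exponentially, and hence also $\ker\nabla\Theta$.

Choose $T$ so that, for $t\ge T$, $\nabla\Phi_t$ halves vectors in this kernel and $\Phi_t$ halves small distances to $\Tor$. Take $R$ larger than $1+\max_{y\in\Tor}\|(\lambda(y),y)\|$. Put $n_0=n$ and $n_{l+1}=m^s(n_l)$.

Replace $\mathcal E_n$ by $\{\|d_n\|+\dist(y_n,\Tor)\le\delta'_n\}$, where $\delta'_n\to0$ is deterministic. By \eqref{eq:fastmom}, we can choose $\delta'_n$ so that this event has conditional probability tending to one. On it, applying \eqref{eq:det1} to successive windows gives
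\[
\|d_{n_{l+1}}\|\le\tfrac12\|d_{n_l}\|+C\ep_n,\qquad \dist(\hat y_{n_{l+1}},\Tor)\le\tfrac12\dist(\hat y_{n_l},\Tor)+C\ep_n.
\]
By induction Lemma \ref{lem:det} applies on every window, and $\sup_{k\ge n}(\|d_k\|+\dist(\hat y_k,\Tor))=o(1)$. Section \ref{sec:fluct} is therefore valid with $m=\infty$, and \eqref{eq:key} holds on each window with $n_l$ in place of $n$.

Fix $\Lambda>1$ and take $\eta=\Lambda\sigma_n$ in \eqref{eq:nu}. We show that three contributions to \eqref{eq:key} are $o_P(\sigma_n)$, uniformly over all windows and all $j<\nu$.

\emph{The last term.} By \eqref{eq:Z}, $\sup_kZ_k^2=O_P(na(n)^2(a(n)+\sigma_n^2))$. Hence
\[
\sigma_n^{-4}\ep_n^4\sup_{n\le k<\nu}\|\beta_k\|^4=O_P\Big(\ep_n^4+\frac1{na(n)}+\ep_n^2\Big)=o_P(1).
\]

\emph{The remainders.} By \eqref{eq:q} and Cauchy--Schwarz, their contribution over any window is at most
\[
C\eta^2+C\Big(\sum_{n\le k<\nu}b(k)\big(Z_k^2+a(k)^2X_{k+1}^2\big)\Big)^{1/2}.
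\]
The inner sum has expectation at most $C\sum_{k\ge n}b(k)a(k)(a(k)+\eta^2)$. This is $o(\sigma_n^2)$, since $a(k)^2=o(b(k))$ and $\sum_ka(k)b(k)<\infty$.

\emph{The martingale.} Stop it at $\nu$. By Burkholder's inequality, its maximum over one window has fourth moment at most $C(\sum b(k)^2)^2\le Cb(n)\sum b(k)^2$, with both sums over that window. Adding over all windows gives $Cb(n)\sigma_n^2$. This is $o(\sigma_n^4)$ because $nb(n)\to\infty$.

Let $p_l=\Upsilon(\Theta(\hat y_{n_l}))$. On the $l$th window, $\hat y_k$ is within $o(1)$ of the orbit of $p_l$, and $\Pi_k\nabla_y\oF(\hat z_k)$ is within $o(1)$ of $\nabla\of$ along that orbit. Also $\|\alpha_k\|\le\eta$ for $k<\nu-1$. So \eqref{eq:key} and the Gronwall inequality give
\[
\alpha_j=\nabla\Phi_{t^s(j)-t^s(n_l)}(p_l)\,\alpha_{n_l}+o_P(\sigma_n),\qquad n_l<j\le n_{l+1},\ j<\nu,
\]
uniformly in $l$ and $j$. In particular $\sup_{j<\nu}\|\alpha_j\|=O_P(\sigma_n)$.

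Put $\alpha_j^\perp=(I-\mathsf P(\hat y_j))\alpha_j$. Projecting the last display shows that $\|\alpha^\perp_j\|\le C\|\alpha^\perp_{n_l}\|+o_P(\sigma_n)$, with $C$ replaced by $\frac12$ when $j=n_{l+1}$. Since $\alpha_n=O(b(n))$, it follows that
\begin{equation}\label{eq:perp}
\sup_{n\le j<\nu}\|\alpha_j^\perp\|=o_P(\sigma_n).
\end{equation}

For the tangential part, apply Lemma \ref{lem:phase}(iii) to $\hat z_k$ with $e=0$, and subtract the result from \eqref{eq:phase}. The sums of $b(k)\omega(k)$ cancel, and the initial phases differ by $O(b(n))$. Thus
\[
\Theta_j(\tilde z_j)-\Theta_j(\hat z_j)=\sigma_n\Xi^n_j+o_P(\sigma_n).
\]
By Lemma \ref{lem:phase}(i), for $j<\nu$ the left side equals
\[
\nabla\Theta(\hat y_j)\alpha_j+O\big(\|\alpha_j\|^2+\ep_n(\|\alpha_j\|+\|\beta_j\|)\big)=\nabla\Theta(\hat y_j)\alpha_j+o_P(\sigma_n).
\]
Both sides are uniformly small, so the identity holds in $\R^r$ and not merely in $\mathbb T^r$. Together with \eqref{eq:perp}, this gives
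\begin{equation}\label{eq:final}
\sup_{n\le j<\nu}\big\|\alpha_j-\sigma_n\nabla\Upsilon(\Theta(\hat y_j))\Xi^n_j\big\|=o_P(\sigma_n).
\end{equation}

It remains to remove the stopping. Let $C_0=\sup\|\nabla\Upsilon\|$. On $\mathcal E_n\cap\{\tau=\infty\}$, if $\nu<\infty$ then \eqref{eq:final} at $j=\nu-1$ forces $C_0\sup_t\|\Xi^n(t)\|\ge\Lambda-o_P(1)$. As $\Xi^n$ is tight, the upper limit of the probability of this event tends to zero as $\Lambda\to\infty$. So \eqref{eq:final} holds with the supremum over all $j\ge n$. Since $\sup_{j\ge n}\|\tilde y_j-y_j\|=O(b(n))=o(\sigma_n)$, Theorem \ref{thm:inf} follows. \qed

\section{An example}\label{sec:example}
We show that the noise, lag and bias can all be present at once. Identify $\R^2$ with $\mathbb C$, omit the Markov noise, and let
\[
h(x,y)=y-x,\qquad g(x,y)=(\mathrm i+1-|y|^2)y+(x-y)+|x-y|^2y.
\]
Let all $M^f_k,M^s_k$ be independent and uniform on the disc of radius $1/20$. Their covariance is $\varsigma I$ with $\varsigma=1/1600$. Start at $x_0=y_0=1$, and take any step sizes satisfying \ref{A:step} with $\ep_k\le1/140$.

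The iterates stay in $\{|x-y|\le\frac1{10},\ \frac12\le|y|\le2\}$. Indeed, $|g+M^s|<7$ on this set, so
\[
|x_{k+1}-y_{k+1}|\le\frac{1-a(k)}{10}+\frac{a(k)}{20}+7b(k)\le\frac1{10}.
\]
Each step of $y_k$ has length at most $1/20$. The radial component of $g+M^s$ is positive for $|y|\le0.55$ and below $-5$ for $|y|\ge1.95$. So $|y_k|$ increases in the first zone and decreases in the second.

Here $\lambda(y)=y$, $A=J=-I$ and $\Gamma=\varsigma I/2$. Therefore
\[
\of(y)=(\mathrm i+1-|y|^2)y,\qquad L(y)=-\of(y),\qquad B(y)=\varsigma y,\qquad \Sigma=2\varsigma I.
\]
The vectors $L(y)$ and $B(y)$ are linearly independent on the annulus, so $\theta B+(1-\theta)L$ never vanishes. By Theorem \ref{thm:ode}, the scale $a(n)+b(n)/a(n)$ is attained for every $\theta\in[0,1]$. The process $(y_j-y^n(t_j))/\sqrt{b(j)}$ is not tight if $\theta\in\{0,1\}$, and otherwise its limits have nonzero conditional mean.

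The unit circle satisfies \ref{B:torus}, with $\Theta(y)=\arg y$, $\omega_0=1$ and $\omega_1=-1$. Under \ref{B:step}, $y_n$ converges a.s.\ to an internally chain transitive invariant set of \eqref{eq:ode} \citep[Theorem 8.1]{Borkar22}. The circle is the only such set in the annulus, so $P(\Omega_\Tor)=1$.

Take, for instance, $\rho_a=0.6$ and $\rho_b=0.7$. The accumulated phase of $y_n$ then falls behind that of every nonzero solution of \eqref{eq:ode} by an amount of order $n^{0.2}$. Nevertheless, $\sup_{j\ge n}|y_j-\hat y^n_j|$ is of order $n^{-0.2}$ in probability.

\appendix
\section{Proof of Lemma \ref{lem:lyap}}\label{app:lyap}
Enlarge $\mathcal C$ to a product of balls centered at the origin. Let $\psi_t(\beta,y)$ be the flow of $\dot\beta=H(\beta,y)$. By \ref{A:fast}, there is $T_0$ with $\|\psi_{T_0}\|^2\le\frac12\|\beta\|^2$ on $\mathcal C$. Put $U(\beta,y)=\int_0^{T_0}\|\psi_t(\beta,y)\|^2dt$.

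For $t\le T_0$, the flow has a Lipschitz Jacobian on $\mathcal C$ and vanishes at $\beta=0$. Hence $\nabla_y\psi_t=O(\|\beta\|)$. Also $\|\psi_t\|\ge e^{-Ct}\|\beta\|$. So $\nabla U$ is Lipschitz on $\mathcal C$, and
\[
U\asymp\|\beta\|^2,\quad \|\nabla_\beta U\|\le C\|\beta\|,\quad \|\nabla_yU\|\le C\|\beta\|^2,\quad \nabla_\beta U\cdot H=\|\psi_{T_0}\|^2-\|\beta\|^2\le-\tfrac12\|\beta\|^2.
\]
Write $U_k=U(\beta_k,\upsilon_k)$, and let $\Delta$ denote a forward increment. Changing first $\beta$ and then $\upsilon$, we get on $\{\nu>k+1\}$
\[
U_{k+1}\le U_k+\nabla_\beta U_k\cdot\Delta\beta_k+C\|\Delta\beta_k\|^2+C\|\beta_k\|^2\|\Delta\upsilon_k\|,
\]
where $C$ depends only on $\mathcal C$. Insert the hypotheses, choose $\delta$ small, and use Young's inequality. For large $n$ and fixed constants $c_1,C_1>0$, this gives
\[
U_{k+1}\le(1-c_1a(k))U_k+a(k)\nabla_\beta U_k\cdot\zeta_{k+1}+C_1a(k)(\eta^2+\gamma_k^2X_{k+1}^2).
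\]
Set $Z_k=(U_k-C_1\eta^2/c_1)^+\mathbf 1_{\{\nu>k\}}$. Then
\[
Z_{k+1}\le\big|(1-c_1a(k))Z_k+a(k)\nabla_\beta U_k\cdot\zeta_{k+1}+C_1a(k)\gamma_k^2X_{k+1}^2\big|\,\mathbf 1_{\{\nu>k\}}.
\]
Square this and take conditional expectations. Since $\|\nabla_\beta U_k\|^2\le C(Z_k+\eta^2)$ on $\{\nu>k\}$,
\begin{align*}
E[Z_{k+1}^2|\F_k]&\le(1-c_1a(k))^2Z_k^2+Ca(k)\gamma_k^2(Z_k+\eta^2)+Ca(k)^2\gamma_k^4\\
&\le(1-c_1a(k))Z_k^2+Ca(k)g_k,\qquad g_k:=\gamma_k^2(\gamma_k^2+\eta^2).
\end{align*}
We have $g_{k+1}/g_k=1+o(a(k))$ uniformly in $\eta$, so the first bound follows by induction. The second is the maximal inequality for the nonnegative supermartingale $Z_k^2+C\sum_{k\le l<m}a(l)g_l$; it is trivial if this sum is infinite. \qed

\section{Proof of Lemma \ref{lem:det}}\label{app:det}
Choose a ball $K$ containing the unit neighborhood of $\{\Phi_t(y):\|y\|\le R,\ 0\le t\le T+1\}$. Let $\nu$ be the first $j\ge n$ with $\hat y_j\notin K$ or $\|d_j\|>1$. Apply Lemma \ref{lem:lyap} to $(d_k,\hat y_k)$, with $\zeta=0$, $\eta=0$, $\gamma_k=\ep_k$ and $X_{k+1}$ constant. This gives the first bound in \eqref{eq:det1} for $j<\nu$ in the window. Summing over those indices,
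\begin{equation}\label{eq:dsum}
\sum_kb(k)\|d_k\|^p\le C\big(\ep_n^p+\ep_n\|d_n\|^p\big),\qquad p=1,2.
\end{equation}
Since $\og(\hat z_k)=\of(\hat y_k)+O(\|d_k\|)$, the Gronwall inequality gives the second bound for the same indices. A single step has size $O(a(n))$, so $\nu>m^s(n)$ if $\delta_1$ is small and $n$ is large. The third bound follows from $\|\Delta\hat x_k\|\le Ca(k)\|d_k\|$ and \eqref{eq:dsum}.

Expanding $\og$ and $\oh$ at $x=\lambda(\hat y_k)$ gives $\og(\hat z_k)=\of(\hat y_k)+J(\hat y_k)\oh(\hat z_k)+O(\|d_k\|^2)$. Moreover,
\[
a(k)\oh(\hat z_k)=\Delta\hat x_k=\Delta d_k+b(k)\nabla\lambda(\hat y_k)\of(\hat y_k)+O\big(b(k)\|d_k\|+b(k)^2\big).
\]
Combining the two,
\[
\Delta\hat y_k=b(k)(\of+\ep_kL)(\hat y_k)+\ep_kJ(\hat y_k)\Delta d_k+O\big(b(k)(\|d_k\|^2+\ep_k\|d_k\|+\ep_kb(k))\big).
\]
By summation by parts, the middle term sums to $O(\ep_n\max_k\|d_k\|)$. The last term is controlled by \eqref{eq:dsum}. This proves \eqref{eq:det2}. \qed

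\section{Proof of Lemma \ref{lem:phase}}\label{app:phase}
Take $\mathcal O$ to be the forward orbit of a small open neighborhood of $\Tor$. By \ref{B:torus}, it can be chosen inside a tubular neighborhood on which the exponential attraction holds.

\medskip\noindent\textbf{Two linear equations.}
We use the following facts.
\begin{enumerate}[label=(\alph*)]
\item If $\chi$ is smooth on $\R^{d_1}\times\mathcal O$ and vanishes at $x=\lambda(y)$, then $\nabla_x\psi\,\oh=\chi$ has a smooth solution.
\item If $\chi$ is smooth on $\mathcal O$, then $\nabla\psi\,\of=\chi-\langle\chi\rangle$ has a smooth solution. If $\chi$ vanishes on $\Tor$, then $\psi$ can be chosen to vanish there.
\end{enumerate}
For (b), first solve the equation on $\Tor$ by Fourier series, using the Diophantine condition. Extending this solution smoothly reduces the problem to $\chi$ vanishing on $\Tor$.

In both cases now put $\psi=-\int_0^\infty\chi\circ\phi_t\,dt$. Here $\phi_t$ is the flow of $(\dot x,\dot y)=(\oh,0)$ in (a), and $\Phi_t$ in (b). On any closed ball in the domain the integrand is $O(e^{-ct})$. The derivative of $\psi$ along the flow is $\chi$, so only smoothness needs proof.

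The ball is attracted uniformly to a compact invariant set on which $\sup_{t\ge0}\|\nabla\phi_t\|<\infty$. In (a), this holds because on $x=\lambda(y)$ the matrix $\nabla\phi_t$ has block rows $[e^{tA},(I-e^{tA})\nabla\lambda]$ and $[0,I]$. In (b), $\nabla\Phi_t$ is block triangular on $\Tor$, bounded on the tangent space and exponentially contracting on the quotient.

By continuity, $\|\nabla\phi_t\|\le C_\delta e^{\delta t}$ on the forward orbit of the ball, for every $\delta>0$. Induction in the variational equations gives the same subexponential bound for derivatives of every order. The interpolation inequality $\|\cdot\|_{C^k}\le C\|\cdot\|_{C^0}^{1/2}\|\cdot\|_{C^{2k}}^{1/2}$ on the ball now shows that every derivative of $\chi\circ\phi_t$ decays exponentially. So $\psi$ is smooth.

To construct $\Theta$, extend $\Upsilon^{-1}$ to a smooth map $\Theta^0$ on $\mathcal O$. Then add the solution of (b) for $\chi=\omega_0-\nabla\Theta^0\of$ that vanishes on $\Tor$.

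\medskip\noindent\textbf{The expansion.}
Let $\mu_k=1/((k+1)b(k))$, which tends to zero, and let $\varrho_{p,q}=p(\rho_b-\rho_a)+q(1-\rho_b)$. Treating $k$ as a real variable,
\[
\partial_k(\ep_k^p\mu_k^q)=-\varrho_{p,q}\,b(k)\,\ep_k^p\mu_k^{q+1}.
\]
Set $\Theta_{0,0}=\Theta$ and $\Theta_{0,q}=0$ for $q\ge1$. We find smooth $\R^r$-valued functions $\Theta_{p,q}$, $p\ge1$, and vectors $\omega_{p,q}$ such that
\begin{equation}\label{eq:hier}
\nabla_x\Theta_{p+1,q}\,\oh=\omega_{p,q}-\nabla_y\Theta_{p,q}\,\og+\varrho_{p,q-1}\Theta_{p,q-1},\qquad p,q\ge0,
\end{equation}
where the last term is omitted if $p=0$ or $q=0$.

For $p=0$, take $\omega_{0,0}=\omega_0$ and $\omega_{0,q}=0$ for $q\ge1$. The right side then vanishes at $x=\lambda(y)$, so (a) applies. For $p\ge1$, the previous level leaves us free to add any function $\psi(y)$ to $\Theta_{p,q}$. At $x=\lambda(y)$ this changes the right side of \eqref{eq:hier} by $-\nabla\psi\,\of$. Taking $q=0,1,\dots$ in turn, use (b) to choose $\psi$ and $\omega_{p,q}$ so that the right side vanishes there. Then (a) supplies $\Theta_{p+1,q}$.

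Choose $\ell\ge2$ with $\ep_k^\ell+\mu_k^\ell=O(a(k))$, and define
\[
\Theta_k=\Theta+\sum_{p=1}^{\ell}\sum_{q=0}^{\ell-1}\ep_k^p\mu_k^q\,\Theta_{p,q},\qquad \omega(k)=\sum_{p,q=0}^{\ell-1}\ep_k^p\mu_k^q\,\omega_{p,q}.
\]
Property (i) is immediate, and $G_k\to[\nabla_x\Theta_{1,0},\nabla\Theta]$. Differentiating \eqref{eq:hier} for $p=q=0$ with respect to $x$ shows that $\nabla_x\Theta_{1,0}=-\nabla\Theta\,J$ at $x=\lambda(y)$. This proves (ii).

The derivative of $\Theta_{1,0}(\lambda(y),y)$ along $\of$ has mean zero on $\Tor$. Hence \eqref{eq:hier} for $(p,q)=(1,0)$, evaluated at $x=\lambda(y)$, gives
\[
\omega_{1,0}=\langle\nabla_y\Theta_{1,0}\of\rangle=-\langle\nabla_x\Theta_{1,0}\nabla\lambda\,\of\rangle=\langle\nabla\Theta\,L\rangle=\omega_1.
\]
Thus $\omega(k)$ has the stated form.

Finally, summing \eqref{eq:hier} with weights $\ep_k^p\mu_k^q$ yields
\[
G_k\oF+b(k)^{-1}\partial_k\Theta_k=\omega(k)+O(a(k)).
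\]
By (i) and Taylor's formula,
\[
\Theta_k(z')-\Theta_k(z)=b(k)G_k(z)(\oF(z)+e)+O\big((b(k)^2+\ep_ka(k)^2)(1+\|e\|^2)\big).
\]
Also, $\Theta_{k+1}(z')-\Theta_k(z')=\partial_k\Theta_k(z)+O(k^{-2}+k^{-1}\|z'-z\|)$. Since $k^{-1}=O(b(k))$, each error is $O(a(k)b(k)(1+\|e\|^2))$. This proves (iii). \qed

\end{document}
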